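# The Price of a Leader: Block Detection and False Links under Arbitrary Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract**

Leading nodes of a financial network are commonly read off the support of a penalized estimator. We ask how many links such an estimator must select in order to detect a leader. We study a block of $m$ independent Gaussian observations whose means are either all zero or drawn independently from a known rotation-invariant law. As $m\to\infty$, some fixed penalty, convex or not, detects the block with at most $k$ selections if and only if the information in roughly the $k^2$ largest observations diverges. For symmetric penalties, a class containing LASSO, SCAD and their sparse-group versions, $k^2$ is replaced by $k$. An estimator that tests the block first can use all observations. We derive sharp rates for dense blocks and exact boundaries for sparse ones. For weak dense columns and small but growing $k$, the suitably tuned TriSNAR thresholding rule succeeds where every penalty fails. The bounds carry over to Gaussian network autoregressive models near white noise, in the limit of long samples at fixed dimension.

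**Keywords:** High-Dimensions, Structure Detection, Nonconvex Penalties, Higher Criticism, Network Analysis

**JEL classification:** C12, C32, C52, C55

## 1 Introduction

An exchange can lead a market by moving many other exchanges a little. Its total influence is then clearly visible although none of its links is significant. Investors and regulators would like to identify such a leader without receiving a long list of links that do not exist.

Trimborn, Chen and Chen (2020) study leaders with TriSNAR, an estimator for Network AutoRegressive (NAR) models that is sparse in lags, columns and individual parameters. A leader is an active column, and false negatives and false positives are reported for each layer. The estimator is described in two ways:

- as the solution of a penalized least squares problem, their equation (2), and
- as a gated rule, their equation (4), which first compares the norm of a whole block with a threshold and then thresholds its entries.

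The gate uses the evidence in entries that are afterwards set to zero. This raises the question of whether a penalty can do the same. How many links must a penalized estimator select in order not to miss the leader?

The limits of detection by unrestricted tests are well understood; see Ingster (1997), Baraud (2002), Donoho and Jin (2004) and Cai and Wu (2014). Fan (1996) and Kim and Akritas (2010) proposed tests based on the largest observations. For penalized estimators, Su et al. (2017) established a trade-off between true and false discoveries along the LASSO path. Celentano and Montanari (2022) found a barrier to estimation with convex penalties. Without convexity the class is much richer, and contains the posterior means in Gaussian noise (Gribonval, 2011). Gribonval and Nikolova (2020) characterized it through subgradients of convex functions and showed that certain shrinkage rules lie outside it. Their result leaves open whether some other member of the class performs equally well.

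We show that for block detection the entire class can fall short, and we determine exactly when. With $k$ selections, the best symmetric penalty can use about the $k$ largest observations, and the best penalty about the $k^2$ largest. The same statement gives the number of columns that must be selected to detect a lag.

Our result differs from the earlier ones in three aspects. It covers every penalty, without convexity, separability or continuity. It gives a necessary and sufficient condition for every rotation-invariant signal law. It also quantifies the cost of symmetry.

Several ideas in the proofs are borrowed. The lower bound adapts a standard argument for Boolean functions with short certificates, which have small total influence (Boppana, 1997). The square root in the upper bound goes back to the random formulas of Talagrand (1996) and O'Donnell and Wimmer (2007). The closest Gaussian construction is that of De et al. (2023), who approximate norm balls by random constraints on few coordinates. Our random thresholds are the Gumbel perturbations used by Papandreou and Yuille (2011).

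Section 2 states the main result and describes the estimators that attain it. Section 3 evaluates it for dense and sparse signals. Section 4 applies it to TriSNAR and the NAR model, and Section 5 concludes. All proofs are in the Appendix.

## 2 Block Detection with a Selection Budget

Consider the $d$-dimensional NAR model
$$Y_t=\sum_{\ell=1}^p A_\ell Y_{t-\ell}+\epsilon_t,\qquad \epsilon_t\ \text{i.i.d. } N(0,I_d). \tag{1}$$
A *block* consists of $m$ *units* with $h$ parameters each. A column without its diagonal entry is a block of $m=d-1$ links, with $h=1$. A lag matrix is a block of $m=d$ columns, with $h=d$.

Near white noise, the scaled least squares estimate of a block has the limit
$$z_i=\theta_i+\xi_i,\qquad \xi_i\ \text{i.i.d. } N(0,I_h),\qquad i=1,\dots,m. \tag{2}$$
We work with (2) and return to (1) in Section 4. Under $P_0$ we have $\theta=0$. Under $P_1$ the $\theta_i$ are i.i.d., independent of the noise, with a law $G$ that is invariant under orthogonal maps of $\mathbb R^h$. For $h=1$ this means that $G$ is symmetric about zero.

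Write $\|\theta\|_0$ for the number of non-zero units. For an integer budget $k\ge1$, the risk of an estimator is
$$P_0(\hat\theta\ne0)+P_1\big(\hat\theta=0\ \text{ or }\ \|\hat\theta\|_0>k\big). \tag{3}$$

An estimator is *penalized* if
$$\hat\theta(z)\in\arg\min_\theta\ \tfrac12\|z-\theta\|^2+\pi(\theta)\quad\text{for all } z \tag{4}$$
for some $\pi:\mathbb R^{mh}\to(-\infty,\infty]$ that is not identically infinite. The penalty may depend on $m,h,k$ and $G$, but not on the data. It is *symmetric* if it depends only on the unordered list of the norms $\|\theta_i\|$.

Let $\mathcal R_{\rm all}\le\mathcal R_{\rm pen}\le\mathcal R_{\rm sym}\le1$ be the infima of (3) over all estimators, over penalized estimators, and over those with a symmetric penalty.

### 2.1 Estimators and Asymptotic Properties

Let $U_i$ be the $p$-value of $\|z_i\|^2$ under the $\chi^2_h$ law, and let $F$ be its distribution function under $P_1$. For $1\le j\le J=\lfloor\log_2m\rfloor$ define
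$$n_j=m2^{-j},\qquad \Delta_j=2^jF(2^{-j})-1 .$$
Thus $n_j$ is the expected number of $p$-values below $2^{-j}$ under $P_0$, and $\Delta_j$ is its relative increase under $P_1$. For $n\ge1$, let $j(n)$ be the smallest $j\ge1$ with $n_j<2n$, and put
$$I(n)=\sum_{j=j(n)}^{J}n_j\Delta_j^2 . \tag{5}$$
This is a sum of squared higher-criticism signal-to-noise ratios. It measures the information in roughly the $n$ largest observations. Note that $I(n)=I(m)$ for $n\ge m$.

**Theorem 1** *Assume model (2). Let $m\to\infty$, with $h$, $k$ and $G$ depending arbitrarily on $m$. Then*

1. *$\mathcal R_{\rm all}\to0$ if and only if $I(m)\to\infty$;*
2. *$\mathcal R_{\rm pen}\to0$ if and only if $I(k^2)\to\infty$;*
3. *$\mathcal R_{\rm sym}\to0$ if and only if $I(k)\to\infty$.*

*In each case the risk tends to one if the corresponding information tends to zero.*

Part 1 is a form of the classical Hellinger criterion and serves as the benchmark. Parts 2 and 3 rest on a geometric description of what penalties can do.

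Call a set *$k$-sparse convex* if it is an intersection of closed half-spaces whose normals have at most $k$ non-zero units. Equivalently, it is an intersection of closed convex constraints on at most $k$ units each. Call it symmetric if membership depends only on the unordered list of unit norms.

**Lemma 1** *$\mathcal R_{\rm pen}$ is the infimum of $P_0(K^c)+P_1(K)$ over $k$-sparse convex sets $K$, and $\mathcal R_{\rm sym}$ is the infimum over the symmetric ones. Membership in a symmetric $k$-sparse convex set depends only on the $k$ largest unit norms.*

The budget in (3) counts all selections. Counting only the false ones leads to the same conditions.

**Corollary 1** *Assume in addition that $k\to\infty$ and that $G(\{0\})$ is bounded away from zero. The three equivalences of Theorem 1 remain true when $\|\hat\theta\|_0$ in (3) is replaced by $\#\{i:\hat\theta_i\ne0,\ \theta_i=0\}$.*

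### 2.2 Algorithm

A non-empty $k$-sparse convex set $K$ is turned into a penalty by
$$\pi(\theta)=\sup_{x\in K}\langle\theta,x\rangle\ \text{ if }\|\theta\|_0\le k,\qquad \pi(\theta)=\infty\ \text{ otherwise.} \tag{6}$$
The resulting estimator vanishes exactly on $K$, so it remains to choose $K$. If $\Delta_J\to\infty$, a threshold on the smallest $p$-value suffices. Otherwise we use the following constructions, whose constants are fixed in the Appendix.

The symmetric construction takes $n$ to be a fraction of $k$ and gives unit $i$ the score
$$s(U_i)=\sum_{j=j(n)}^J\Delta_j\log_+\frac1{2^jU_i}. \tag{7}$$
The set $K$ is defined by an upper bound on the sum of the $k$ largest scores.

The construction without symmetry uses the levels $j(k^2)\le j\le J$. Write $I=I(k^2)$.

1. For each level $j$, form $N_j=\lfloor n_j\rfloor$ disjoint cells of $2^j$ units. A cell $c$ has the value $X_c=\max\{1,\max_{i\in c}(2^jU_i)^{-1/4}\}$.
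2. Put $k_j=\lfloor n_j\Delta_j/(2\sqrt I)\rfloor$. A *list* $\sigma$ consists of an ordered choice of $k_j$ cells from each level $j$, with repetitions allowed. Let $W_\sigma$ be the product of their values.
3. Before seeing the data, draw an independent standard exponential variable $E_\sigma$ for each list. For a constant $\omega>0$, set $K=\{z:W_\sigma(z)\le\omega E_\sigma\text{ for all }\sigma\}$.

A violated constraint is witnessed by one unit from each listed cell. The probability of a violation nevertheless depends on the average over all cells. The proof shows that some fixed draw of the $E_\sigma$ works, so the final penalty is deterministic. The number of lists may be very large, and we make no claim about computation.

## 3 Dense and Sparse Specifications

We evaluate $I(n)$ for $1\le n\le m$. Theorem 1 is then applied with $n=m$, $n=\min(k^2,m)$ and $n=\min(k,m)$.

In the *dense specification*, $\theta_i\sim N(0,\tau^2I_h)$ with a fixed probability $\varepsilon\in(0,1]$, and $\theta_i=0$ otherwise. The expected energy of the block is $\rho=\varepsilon mh\tau^2$.

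**Corollary 2** *Assume the dense specification, and put*
$$\rho^*(n)=\frac{mh}{\sqrt n\,\big(\sqrt{h\Lambda}+\Lambda\big)},\qquad\Lambda=\log\frac{em}{n}.$$
*Then $I(n)\to\infty$ if and only if $\rho/\rho^*(n)\to\infty$. Moreover, $I(n)\to0$ if $\rho/\rho^*(n)\to0$.*

Table 1: Order of the energy needed in the dense specification, for $k\le\sqrt d$.

| Estimator | Leader, with $k$ links | Lag, with $k$ columns |
|---|---|---|
| Symmetric penalty | $d\big/\big(\sqrt k\,\log(ed/k)\big)$ | $d^{3/2}\big/\sqrt{k\log(ed/k)}$ |
| Any penalty | $d\big/\big(k\log(ed/k^2)\big)$ | $d^{3/2}\big/\big(k\sqrt{\log(ed/k^2)}\big)$ |
| Any estimator | $\sqrt d$ | $d$ |

To detect a leader at the optimal rate, a symmetric penalty thus needs a budget of order $d$, and the best penalty one of order $\sqrt d$.

In the *sparse specification*, $h=1$, and $\theta_i=\pm\sqrt{2r\log m}$ with probability $m^{-\beta}/2$ each. Otherwise $\theta_i=0$. Here $r>0$ and $\beta\in(1/2,1)$ are fixed. The boundary of Ingster (1997) and Donoho and Jin (2004) is $r_0(\beta)=\beta-1/2$ for $\beta\le3/4$ and $r_0(\beta)=(1-\sqrt{1-\beta})^2$ for $\beta>3/4$.

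**Corollary 3** *Assume the sparse specification, and let $n=m^{\nu+o(1)}$ with $\nu\in[0,1]$. Define*
$$r^*(\beta,\nu)=\begin{cases}\big(\sqrt{1-\nu}-\sqrt{1-\beta-\nu/2}\,\big)^2&\nu<3-4\beta,\\ r_0(\beta)&\nu\ge3-4\beta.\end{cases}$$
*Then $I(n)\to\infty$ if $r>r^*(\beta,\nu)$, and $I(n)\to0$ if $r<r^*(\beta,\nu)$.*

For $\beta<3/4$, the smallest budget exponent that reaches $r_0(\beta)$ is therefore $3-4\beta$ with symmetry and $3/2-2\beta$ without it. The leader has about $m^{1-\beta}$ true links, and $3-4\beta>1-\beta$ when $\beta<2/3$. For such $\beta$ and $r$ close to $r_0(\beta)$, Corollary 1 shows that a symmetric penalty must be allowed polynomially more false links than there are true ones.

## 4 Application

We first consider the TriSNAR rule on one column, read as a map applied to $z$ with the lag threshold set to zero. It returns zero if $\|z\|\le t_2$. Otherwise it applies the SCAD rule of Fan and Li (2001) to each entry, which keeps exactly the entries with $|z_i|>t_3$.

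**Proposition 1** *Assume the dense specification with $h=1$. If $k\to\infty$ and $\rho/\sqrt m\to\infty$, there are thresholds $t_2,t_3$ for which this rule has risk tending to zero.*

For example, take $\rho=m^{3/4}$ and $k=\lceil\log m\rceil$. The gated rule has vanishing risk, whereas $\mathcal R_{\rm pen}\to1$. With this tuning the rule is not penalized least squares for any penalty, and no penalized estimator approaches its performance.

Next we return to model (1), observed in its stationary state. Fix $d$, $p$, $k$, $G$ and a block. Under $P_0$ all $A_\ell$ vanish. Under $P_1$ the block equals $\theta/\sqrt T$, with $\theta$ as in (2), and all other parameters vanish. To ensure stationarity, $\theta$ is replaced by zero if $\|\theta\|>T^{1/4}$.

Let $\hat A$ be a global minimizer of
$$\frac12\sum_{t=p+1}^T\Big\|Y_t-\sum_{\ell=1}^pA_\ell Y_{t-\ell}\Big\|^2+\pi_T(A),\qquad \pi_T\ge\pi_T(0)=0. \tag{8}$$
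Its risk $\mathcal R_T$ is $P_0(\hat A\neq0)$ plus the $P_1$-probability that the estimated block is zero or has more than $k$ non-zero units.

**Theorem 2** *For every sequence of penalties in (8), $\liminf_{T\to\infty}\mathcal R_T\ge\mathcal R_{\rm pen}$. If each $\pi_T$ depends on the block only through its unordered unit norms, then $\liminf_{T\to\infty}\mathcal R_T\ge\mathcal R_{\rm sym}$. Either bound, when below $1/2$, is the infimum of the limiting risks in its class.*

Theorem 1 therefore describes (8) when first $T\to\infty$ and then $d\to\infty$.

## 5 Conclusion

In the Gaussian block model, a penalized estimator pays for detection in one layer with selections in the layer below. A budget of $k$ gives access to about $k$ observations with a symmetric penalty and to about $k^2$ with the best penalty. A gate uses all of them. The block test in a layered estimator such as TriSNAR therefore cannot in general be absorbed into a penalty.

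The results concern one prespecified block and global minimizers of fixed penalties. They do not cover data-driven tuning or local solutions, and the attaining penalties use the signal law. For the NAR model we have not treated correlated innovations or joint growth of $d$ and $T$.

## I Proof Appendix

Throughout, $m\ge4$. The letters $c$ and $C$ denote positive constants, which may depend on a bound $B$ when one is in force. As a subscript, $c$ denotes a cell.

### I.1 Proof of Lemma 1

Let $\hat\theta$ satisfy (4). If $\pi(0)=\infty$, its risk is at least one, which is the value for $K=\mathbb R^{mh}$. Otherwise put $b(\theta)=\|\theta\|^2/2+\pi(\theta)-\pi(0)$ and
$$K=\{z:\langle\theta,z\rangle\le b(\theta)\ \text{ whenever }1\le\|\theta\|_0\le k\}.$$
If $\hat\theta(z)=0$, then $z\in K$. If $1\le\|\hat\theta(z)\|_0\le k$, then $\langle\hat\theta,z\rangle\ge b(\hat\theta)$, so $z$ is not in the interior of $K$. The boundary of a convex set is a Lebesgue null set. Hence (3) is at least $P_0(K^c)+P_1(K)$. If $\pi$ is symmetric, so is $K$.

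Conversely, let $K$ be $k$-sparse convex. The empty set has value one, as does the estimator $\hat\theta\equiv0$, so assume $K\ne\emptyset$. The penalty (6) is lower semicontinuous and bounded below by a linear function. Minimizers therefore exist and can be chosen measurably.

For $z\in K$, the objective at $\theta$ exceeds its value at zero by at least $\|\theta\|^2/2$. For $z\notin K$, some $\theta$ has $\langle\theta,z\rangle>\pi(\theta)$, and a small multiple of it improves on zero. So the risk equals $P_0(K^c)+P_1(K)$.

If $K$ is symmetric, so is (6), and $K=\{z:\langle\theta,z\rangle\le\pi(\theta)\text{ for all }\theta\}$. Maximizing $\langle\theta,z\rangle$ over permutations and orthogonal maps of the units of $\theta$ pairs its at most $k$ non-zero norms with the largest norms of $z$. This completes the proof.

### I.2 Preliminaries

The likelihood ratio of one unit is $\int e^{\langle\theta,z_i\rangle-\|\theta\|^2/2}\,dG(\theta)$. By invariance it equals $\psi(\|z_i\|^2)$, where $\psi$ is a power series with non-negative coefficients. Thus $\psi$ is convex and non-decreasing. The density $f$ of $F$ is non-increasing, and the $U_i$ are sufficient. It follows that
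$$0\le\Delta_1\le\dots\le\Delta_J,\qquad f\le1+\Delta_j\ \text{ on }[2^{-j},1],\qquad f\ge1-\Delta_1\ \text{ on }(0,\tfrac12]. \tag{9}$$
The last bound holds because $1-\Delta_1$ is the average of $f$ over $[1/2,1]$. Doubling $n$ adds at most one level to (5), so
$$\Delta_J^2\le I(n)\le I(2n)\le3I(n). \tag{10}$$

The $\chi_h$ density is log-concave, and hence so is its survival function. Therefore $-\log U_i$ is a convex function of $z_i$.

We next show that, with an absolute constant $C$,
$$m\int_0^{2^{-j(n)}}(\sqrt f-1)^2\le I(n)+3\sqrt{I(n)},\qquad m\int_0^1(\sqrt f-1)^2\le CI(m)+3\sqrt{I(m)}. \tag{11}$$
Use (9) and $(\sqrt f-1)^2\le\min\{(f-1)^2,|f-1|\}$. In the first integral, the set $\{f<1\}$ contributes at most $n_{j(n)}\Delta_1^2$. For $j(n)<j\le J$, the part of $\{f\ge1\}$ in $(2^{-j},2^{1-j}]$ contributes at most $n_j\Delta_j^2$. The rest contributes at most
$$m\int_0^{2^{-J}}(f-1)_+\le n_J(\Delta_J+\Delta_1)\le3\sqrt{I(n)}.$$

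For the second integral it remains to treat $(1/2,1]$. Let $V\sim\chi^2_h$ have upper $2^{-j}$-quantile $v_j$. By (9), $1-\Delta_1\le\psi(v_1)\le\psi(v_2)\le1+\Delta_2$. For $v<v_1$, convexity and monotonicity give
$$|\psi(v)-1|\le\Delta_2\Big(1+2\,\frac{v_1-v}{v_2-v_1}\Big).$$
The ratio $E(V-v_1)^2/(v_2-v_1)^2$ is finite for each $h$ and converges as $h\to\infty$ by the Central Limit Theorem. Hence this part contributes at most $Cm\Delta_2^2\le4CI(m)$, which proves (11).

Finally, suppose two laws have squared Hellinger distance $\int(\sqrt{f_0}-\sqrt{f_1})^2\le a/m$, with $a\le m$. The total variation distance of their $m$-fold products then satisfies the standard bounds
$$1-{\rm TV}\ge\tfrac12\big(1-a/(2m)\big)^{2m},\qquad{\rm TV}\le\sqrt a. \tag{12}$$

### I.3 Proof of Theorem 1: Lower Bounds

We show that the risk stays away from zero along any subsequence with bounded information. The same inequalities show that it tends to one when the information tends to zero.

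*Part 1.* The event $\{\hat\theta\ne0\}$ is a test, so the claim follows from (11) and (12).

*Part 2.* Put $I=I(k^2)$, $l=j(k^2)$ and $\Delta=\Delta_l$. If $l=1$, then $I=I(m)$ and Part 1 applies. Otherwise $n_l\ge k^2$, and so $k\Delta\le\sqrt I$.

Let $f'$ equal $1+\Delta$ on $(0,2^{-l}]$ and $f$ elsewhere. This is a probability density, and $f'\le1+\Delta$ by (9). Let $\mu'$ be the law of a unit with density $f'(U_i)$ relative to $N(0,I_h)$, and let $P'$ be its $m$-fold product. By (11),
$$m\int(\sqrt f-\sqrt{f'})^2\le2(I+3\sqrt I)+2n_l\Delta^2\le4I+6\sqrt I. \tag{13}$$

Since $f'\le1+\Delta$, we can write $N(0,I_h)=(\mu'+\Delta\mu'')/(1+\Delta)$ for a probability law $\mu''$. Draw $z'\sim P'$. Keep each unit independently with probability $1/(1+\Delta)$, and otherwise redraw it from $\mu''$. The result $z$ has law $P_0$.

Let $K$ be $k$-sparse convex. If $z'\notin K$, then $z'$ violates a constraint on at most $k$ units. These are all kept with probability at least $(1+\Delta)^{-k}\ge e^{-\sqrt I}$, and in that case $z\notin K$. Consequently
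$$P_0(K^c)+P_1(K)\ge e^{-\sqrt I}\big(P'(K^c)+P_1(K)\big)\ge e^{-\sqrt I}\big(1-{\rm TV}(P',P_1)\big).$$
Now apply (12), (13) and Lemma 1.

*Part 3.* Passing to subsequences, we may assume that $k$ is bounded or that $k\to\infty$. In the first case $I(k^2)\le CI(k)$ by (10), and Part 2 applies. In the second case put $l=j(2k)$ and $I=I(2k)\le3I(k)$. If $l=1$, Part 1 applies.

Otherwise $n_l\ge2k$. Under both hypotheses, at least $k$ of the $U_i$ then lie below $y=2^{-l}$ with probability tending to one. On this event, Lemma 1 shows that membership in a symmetric $K$ is determined by the censored values $\min(U_i,y)$. For their two laws, $m$ times the squared Hellinger distance is
$$m\int_0^y(\sqrt f-1)^2+m\big(\sqrt{1-y}-\sqrt{1-F(y)}\big)^2\le I+3\sqrt I+\frac{my^2\Delta_l^2}{1-y}\le2I+3\sqrt I.$$
Thus $\mathcal R_{\rm sym}\ge1-{\rm TV}-o(1)$, where TV refers to the censored samples. An application of (12) finishes the lower bounds.

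### I.4 Proof of Theorem 1: Upper Bounds

Part 1 follows from Part 3 with budget $m$: whenever that estimator is non-zero, report only the largest unit of $z$. For Parts 2 and 3 we may assume, by passing to subsequences, that $\Delta_J\to\infty$ or that $\Delta_J\le B$.

Suppose $\Delta_J\to\infty$. Put $y=2^{-J}/\sqrt{\Delta_J}$ and $K=\{\min_iU_i\ge y\}$. This set is symmetric and 1-sparse convex, and $P_0(K^c)\le my\to0$. Concavity of $F$ gives $mF(y)\ge my(1+\Delta_J)\to\infty$, so $P_1(K)\to0$.

From now on let $\Delta_J\le B$. Let $\tilde F$ be linear on $[0,2^{-J}]$ and equal to $F$ on $[2^{-J},1]$. It is concave, $\tilde F\le F$, its density is at most $1+B$, and
$$\tilde F(y)\ge(1+\Delta_j)y\qquad\text{for }y\le2^{-j},\ 1\le j\le J. \tag{14}$$
Let $\tilde P$ be the law of i.i.d. $U_i$ with distribution $\tilde F$. Increasing any $U_i$ preserves membership in the sets $K$ of Section 2.2. Hence $P_1(K)\le\tilde P(K)$, and it suffices to work with $\tilde P$.

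Put $g_j(y)=(2^jy)^{-1/4}\mathbf 1\{y<2^{-j}\}$. Direct integration gives $\int_0^1g_jg_l=2\cdot2^{-(j+l)/2}\,2^{-|j-l|/4}$. Since the last factor is summable in $j-l$, under both $P_0$ and $\tilde P$ we have
$$m\,E\Big(\sum_ja_jg_j(U_1)\Big)^2\le C\sum_jn_ja_j^2\qquad\text{for all }a_j\ge0. \tag{15}$$

*Part 3.* We may assume $k\le m$. Since $I(k)\le4kB^2$, we have $k\to\infty$. Take $n=k/(8+8B)$ in (7). Then $I=I(n)\to\infty$ by (10).

Let $S=\sum_is(U_i)$. By (14),
$$\tilde E\log_+\frac1{2^jU_1}=\int_0^{2^{-j}}\frac{\tilde F(y)}y\,dy\ge(1+\Delta_j)2^{-j},$$
while the null expectation is $2^{-j}$. Hence $\tilde ES-E_0S\ge I$. Since $\log_+(1/(2^jy))\le4g_j(y)$, inequality (15) gives ${\rm Var}(S)\le CI$ under both laws.

The number of non-zero scores is binomial with mean at most $2n(1+B)=k/4$. So, with probability tending to one under both laws, $S$ equals the sum $S_k$ of the $k$ largest scores. By Chebyshev's inequality, both errors of $K=\{S_k\le E_0S+I/2\}$ tend to zero. Each score is convex in its unit, so $K$ is symmetric and $k$-sparse convex. Lemma 1 gives the claim.

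*Part 2.* Use the second construction of Section 2.2, with $I=I(k^2)\to\infty$. All sums over $j$ run over $j(k^2)\le j\le J$.

**Sparsity.** We have $\sum_jn_j\le4k^2$. The Cauchy–Schwarz inequality gives
$$\sum_jk_j\le\frac1{2\sqrt I}\Big(\sum_jn_j\Big)^{1/2}\sqrt I\le k.$$
The function $\log W_\sigma$ is a maximum, over choices of one unit per listed cell, of convex functions of the chosen units. Hence $K$ is $k$-sparse convex.

**Probability of acceptance.** Let $Q_j$ be the average cell value at level $j$, and let $L=\sum_jk_j\log Q_j$. Then $\sum_\sigma W_\sigma=\prod_j(N_jQ_j)^{k_j}$. Take $\omega=e^{t}\prod_jN_j^{k_j}$, with $t$ chosen below. For fixed $z$, the probability over the $E_\sigma$ that $z\in K$ is exactly
$$\prod_\sigma e^{-W_\sigma/\omega}=\exp\big(-e^{L-t}\big). \tag{16}$$

**Rounding.** Use $\Delta_j\le B$ when $n_j<I$, and $\Delta_j\le\sqrt{I/n_j}$ otherwise. This gives
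$$\sum_j\Delta_j\le B(1+\log_2I)+4=o(\sqrt I),\qquad\text{so}\qquad\sum_jk_j\Delta_j\ge\tfrac12\sqrt I-o(\sqrt I). \tag{17}$$

**Fluctuations.** Work under either $P_0$ or $\tilde P$, and put $q_j=EQ_j\ge1$. For a cell of level $j$,
$$EX_c^2\le1+2^jEg_j(U_1)^2\le3+2B.$$
Thus $q_j\le C$ and ${\rm Var}(Q_j)\le C/N_j$. Since $Q_j\ge1$, Taylor's formula yields
$$\Big|L-\sum_jk_j\log q_j-D\Big|\le\frac12\sum_jk_j(Q_j-q_j)^2,\qquad D=\sum_j\frac{k_j}{q_j}(Q_j-q_j).$$
As $N_j\ge n_j/2$, we have $k_j/N_j\le\Delta_j/\sqrt I$. By (17), the right-hand side of the inequality has expectation tending to zero.

Let $D^{(i)}$ be $D$ with $U_i$ replaced by 1. This changes at most one cell per level, so
$$0\le D-D^{(i)}\le\sum_j\frac{\Delta_j}{\sqrt I}\,g_j(U_i).$$
The Efron–Stein inequality and (15) give ${\rm Var}(D)\le\sum_iE(D-D^{(i)})^2\le C$. Therefore $L=\sum_jk_j\log q_j+O_P(1)$.

**Separation.** Write $q_j^0$ and $\tilde q_j$ for the means under $P_0$ and $\tilde P$. With $b=2^j$ and $y=x^{-4}/b$,
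$$\tilde q_j-q_j^0=\int_1^\infty\big[(1-y)^b-(1-\tilde F(y))^b\big]\,dx .$$
The integrand is non-negative. By (14), $1-\tilde F(y)\le(1-y)(1-\Delta_jy)$. For $1\le x\le2^{1/4}$ we have $1/2\le by\le1$ and $(1-y)^b\ge1/4$, so the integrand is at least $(1-e^{-\Delta_j/2})/4$. Hence $\log\tilde q_j-\log q_j^0\ge c\Delta_j$.

By (17), the difference between the centres of $L$ under $\tilde P$ and $P_0$ tends to infinity. Let $t$ be their midpoint. Then (16) tends in probability to one under $P_0$ and to zero under $\tilde P$. The average of $P_0(K^c)+\tilde P(K)$ over the $E_\sigma$ tends to zero, and some fixed draw does at least as well as the average. Together with Lemma 1, this completes the proof.

### I.5 Proof of Corollary 1

The modified risk is at most (3), which gives sufficiency. For necessity, suppose that the modified risk tends to zero while the relevant information is bounded along a subsequence. Then $\Delta_J\le B$ by (10).

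The expected number of units with $U_i<2^{-J}$ is at most $2(1+B)$. So there are at most $k$ of them with probability tending to one. Given $z$, the $\theta_i$ are independent. Every other unit has $\theta_i=0$ with conditional probability
$$G(\{0\})/f(U_i)\ge G(\{0\})/(1+B)\ge c.$$

Put $k'=k+\lceil2k/c\rceil$. By Chebyshev's inequality, the probability of selecting more than $k'$ units of which at most $k$ are false tends to zero. Hence (3) with budget $k'$ tends to zero. By (10), this contradicts Theorem 1.

### I.6 Proof of Corollary 2

Let $V\sim\chi_h^2$ have density $\varphi$. Put $H(v)=-\log P(V>v)$ and $M(v)=E(V-h\mid V>v)$. The function $M$ is non-decreasing. The identity $(v\varphi)'=(h-v)\varphi/2$ gives $H'(v)=M(v)/(2v)$. We claim that, uniformly in $h$,
$$M(v)\asymp\sqrt{hH(v)}+H(v)\qquad\text{when }P(V>v)\le3/4. \tag{18}$$

For $0<\lambda\le1/4$, Jensen's inequality gives $\lambda M\le H+\log Ee^{\lambda(V-h)}\le H+2h\lambda^2$. Optimizing over $\lambda$ proves the upper bound.

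For the lower bound, the Central Limit Theorem gives $M(v)\ge c\sqrt h$ and $H(h)\le C$. For $x\ge h$ and $u\ge0$ we have $\varphi(x+u)\ge e^{-u}\varphi(x)$, so $H'(x)\le1$. For $h\le x\le v$ we also have $H'(x)\le M(v)/(2h)$. Since $v-h\le M(v)$, integration yields $H(v)\le C\min\{M(v),M(v)^2/h\}$. This proves (18).

In the dense specification,
$$\log(1+\Delta_j/\varepsilon)=\frac12\int_0^{\log(1+\tau^2)}M(v_je^{-u})\,du, \tag{19}$$
and $P(V>v_je^{-u})\le2^{-j}(1+\Delta_j/\varepsilon)$ on the range of integration. Put $w_j=\sqrt{hj}+j$. The $n_j$ decay geometrically and $j(n)\asymp\Lambda$, so
$$w_J^2\le\sum_{j=j(n)}^Jn_jw_j^2\asymp n\big(\sqrt{h\Lambda}+\Lambda\big)^2. \tag{20}$$
By passing to subsequences it suffices to consider two cases.

Suppose $\tau^2w_J\le B$. Then $\tau^2w_1\to0$. The upper bound in (18) gives $\Delta_j\le C\tau^2w_j\le C$ and $\Delta_1\to0$. For large $m$, the tail probabilities in (19) are therefore at most $\min(3/4,C2^{-j})$. The lower bound in (18) now gives $\Delta_j\ge c\tau^2w_j$. By (20), $I(n)\asymp(\rho/\rho^*(n))^2$.

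Suppose $\tau^2w_J\to\infty$. Then $\rho/\rho^*(n)\to\infty$ by (20). If $\Delta_J$ were bounded along a subsequence, (18) and (19) would give $\log(1+\Delta_J/\varepsilon)\ge cw_J\log(1+\tau^2)\to\infty$, a contradiction. Hence $I(n)\ge\Delta_J^2\to\infty$. This completes the proof.

### I.7 Proof of Corollary 3

Write $2^{-j}=m^{-q}$. Let $a_j$ be the probability that a non-zero unit has $U_i\le2^{-j}$. Gaussian tail bounds give $a_j=m^{-(\sqrt q-\sqrt r)_+^2+o(1)}$, uniformly in $j$. Moreover $2^ja_j\ge2a_1\to2$, so $a_j-2^{-j}\asymp a_j$. Therefore
$$\sqrt{n_j}\,\Delta_j=m^{e(q)+o(1)},\qquad e(q)=\frac{1+q}2-\beta-(\sqrt q-\sqrt r)_+^2 .$$
There are $O(\log m)$ levels. So $I(n)$ tends to infinity if the maximum of $e$ over $[1-\nu,1]$ is positive, and to zero if it is negative.

For $q<2\beta-1$ we have $e(q)<0$. For $q\ge2\beta-1$ put
$$u(q)=\sqrt q-\sqrt{(1+q)/2-\beta}.$$
Then $e(q)<0$ if $\sqrt r<u(q)$, and $e(q)>0$ if $\sqrt r>u(q)$ and $q>2\beta-1$. The function $u$ decreases up to $q=4\beta-2$ and increases afterwards. Its minimum over the admissible range is at $q=\min\{1,\max(1-\nu,4\beta-2)\}$ and equals $\sqrt{r^*(\beta,\nu)}$. This completes the proof.

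### I.8 Proof of Proposition 1

Take $t_2^2=m+\rho/2$. The mean of $\|z\|^2$ is $m$ under $P_0$ and $m+\rho$ under $P_1$. Under both laws its variance is at most
$$3m(1+\tau^2)^2\le6m+6\rho^2/(\varepsilon^2m)=o(\rho^2).$$
So the gate decides correctly with probability tending to one.

Choose $t_3$ with $mP_1(|z_1|>t_3)=\min(k,m)/2$. Under $P_1$ the number of entries above $t_3$ is binomial with this mean. It lies between 1 and $k$ with probability tending to one. This completes the proof.

### I.9 Proof of Theorem 2

Let $X_t$ stack $Y_{t-1},\dots,Y_{t-p}$. Put $\Gamma=T^{-1}\sum_tX_tX_t^\top$, $Z=T^{-1/2}\sum_tY_tX_t^\top$ and $\vartheta=\sqrt T(A_1,\dots,A_p)$. Regard $\pi_T$ as a function of $\vartheta$. Up to a constant, (8) equals
$$\tfrac12\langle\vartheta,\vartheta\Gamma\rangle-\langle\vartheta,Z\rangle+\pi_T(\vartheta).$$

Fix $\theta$ and pad it with zeros outside the block. Then $Y_t-\epsilon_t$ is $O(T^{-1/2})$ in $L^2$, so $\Gamma$ tends in probability to the identity. Further, $Z=\theta\Gamma+T^{-1/2}\sum_t\epsilon_tX_t^\top$. By the martingale Central Limit Theorem, $Z$ converges in law to $\theta$ plus a standard Gaussian array. Averaging over $\theta$ gives absolutely continuous limits $\bar P_0$ and $\bar P_1$. Under these the block follows (2), and the other coordinates are independent noise.

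We use two facts in fixed dimension. Weak convergence to an absolutely continuous law is uniform over convex Borel sets (Ranga Rao, 1962). The Gaussian surface area of convex sets is bounded (Ball, 1993), so an inner boundary layer of width $u$ has probability at most $Cu$ under every shift of the standard Gaussian law.

Fix $M>0$ and $0<\eta<1/2$. Let $\Omega$ be the event that $\|Z\|\le M$ and the eigenvalues of $\Gamma$ lie in $[1-\eta,1+\eta]$. Let $K_T$ be the set of $z$ such that
$$\langle\vartheta,z\rangle\le\pi_T(\vartheta)+\tfrac{1+\eta}2\|\vartheta\|^2$$
for all $\vartheta$ with at most $k$ non-zero units in the block. On $\Omega$, $\hat A=0$ implies $Z\in K_T$.

Suppose instead that $\Omega$ holds and the minimizer $\vartheta$ has between 1 and $k$ non-zero units in the block. Comparison with zero gives
$$\langle\vartheta,Z\rangle\ge\pi_T(\vartheta)+\tfrac{1-\eta}2\|\vartheta\|^2.$$
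Since $\pi_T\ge0$, this implies $\|\vartheta\|\le4M$, and hence $Z+5M\eta\,\vartheta/\|\vartheta\|\notin K_T$. So $Z$ lies outside the convex set of points whose closed $5M\eta$-ball is contained in $K_T$. The two facts give
$$\mathcal R_T\ge\bar P_0(K_T^c)+\bar P_1(K_T)-CM\eta-P_0(\Omega^c)-P_1(\Omega^c)-o(1).$$

Condition on the coordinates outside the block. Each section of $K_T$ is $k$-sparse convex, and it is symmetric under the second hypothesis of the theorem. By Lemma 1, the first two terms sum to at least $\mathcal R_{\rm pen}$, respectively $\mathcal R_{\rm sym}$. Letting $T\to\infty$, then $\eta\to0$, then $M\to\infty$ proves the lower bounds.

Conversely, let $K$ be $k$-sparse convex with $P_0(K^c)+P_1(K)<1/2$ in model (2). Then $0\in K$, so (6) is non-negative. Apply (6) to $\vartheta$ supported on the block, and set the penalty to infinity elsewhere. It is symmetric in the block when $K$ is symmetric.

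Whenever $\Gamma$ is positive definite, the argument of Section I.1 shows that a minimizer exists and vanishes exactly when the block of $Z$ lies in $K$. Hence $\mathcal R_T\to P_0(K^c)+P_1(K)$. Taking the infimum over $K$ completes the proof.
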